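# Minimax Estimation of the Noise Floor of a Band-Limited Gaussian Series with Randomly Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu and Efromovich bound the mean integrated squared error (MISE) of a spectral density estimator for a right-censored series. Their bound charges for censoring as if white noise of fixed variance had been added to the data. This article determines how much of that charge is unavoidable where the spectrum is low.

The series is Gaussian. It is the sum of a low-pass component occupying a fraction $b$ of the frequencies and a white noise of variance $\eta\asymp n^{-\beta}$. Censoring is i.i.d. and independent of the series, with a known smooth survival function. Normal censoring, Laplace censoring and randomly missing values are covered. The local minimax MISE outside the band is shown to be $n^{o(1)}\eta^2\min\{1,1/(n\eta^a)\}$, where $a\in[0,2]$ is determined by one scalar equation.

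There are three regimes. If the uncensored fraction is at least $b$, then $a=0$ and the complete-data exponent is attained. Under heavy censoring, $a=2$ and no estimator resolves a level polynomially below $n^{-1/2}$. In between, rare stretches of data lower this floor to $n^{-1/a}$. In the first two regimes the floor exponent is also reached by an estimator that does not use the censoring distribution.

**Key Words:** Spectral Density; Right Censoring; Minimax Lower Bound; Large Deviations; Prolate Matrix

## 1. Introduction

The spectral density of a zero-mean stationary series $X_t$ with auto-covariances $\gamma_j$ is
$$g(\lambda)=(2\pi)^{-1}\sum_{j=-\infty}^{\infty}\gamma_j\cos(\lambda j),\qquad |\lambda|\le\pi .$$
Its values often span many orders of magnitude. With complete data, tapering allows the low values to be estimated with small relative error. This article asks whether that remains possible when $X_t$ is right censored by variables with survival function $G$.

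Two approaches to incomplete series are relevant. The first repairs the sample auto-covariances. Bloomfield (1970) and Efromovich (2014) do this for missing observations, and Park et al. (2009) use Gaussian imputation for censored ones. Wu and Efromovich (2020) weight each uncensored value by $1/G$. They state an upper bound of order $n^{-1}\ln n$ for the MISE, with no lower bound. By Parseval's identity, their constant is
$$d^*=2\pi\int_{-\pi}^{\pi}\Big(g(\lambda)+\frac{\nu}{2\pi}\Big)^2d\lambda,\qquad \nu=\mathbb E\Big[X_0^2\Big(\frac1{G(X_0)}-1\Big)\Big].\tag{1}$$
Censoring thus enters as a white noise of variance $\nu$, even at frequencies where $g$ is almost zero. An error of this size hides all spectral levels below about $n^{-1/2}$.

The second approach adapts the tapers of Slepian (1978) to the observed positions (Bronez, 1988; Chave, 2019). Its performance depends on the small eigenvalues of submatrices of the prolate matrix. Landau (1967) identified the critical sampling density. Exponential ill-conditioning of deterministic Fourier submatrices is studied by Barnett (2022) and Shah and Urschel (2026). For random positions, Tucci and Whiting (2012) bound the least singular value of a square Vandermonde matrix, and Haikin and Zamir (2016) observe divergent noise amplification numerically. I know of no earlier work that determines the minimax accuracy of the resulting spectral problem.

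This article finds the exact minimax exponent for the level of $g$ in a spectral gap. In this setting the risk of the weighted estimator can be improved by a power of $n$, and the lower bound shows exactly which power. The pivot density is band-limited and hence not analytic, so the result complements the bound of Wu and Efromovich and does not concern their constant for a fixed analytic density.

Section 2 gives the model and the estimators. Section 3 states the bounds, Section 4 evaluates them in examples, and Section 5 contains the proofs.

## 2. Methodology

We observe $V_t=\min(X_t,C_t)$ and $\Delta_t=I(X_t\le C_t)$ for $t=1,\dots,n$. The $C_t$ are i.i.d., independent of $\{X_t\}$, and $G(x)=\mathbb P(C_t\ge x)$. The values $C_t=\pm\infty$ are allowed, so a constant $G$ describes randomly missing data.

Fix $0<b<1$. Call $B=[-\pi b,\pi b]$ the band and $Q=[-\pi,\pi]\setminus B$ the gap. Let $g_0$ be a pivot density supported on $B$, let $\beta>0$ and $\eta_n=n^{-\beta}$, and let $\rho_n\ge0$ tend to zero arbitrarily slowly. The local class is
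$$\mathcal G_n=\Big\{g=f+\frac{\eta}{2\pi}:\ f\text{ even},\ |f-g_0|\le\rho_ng_0,\ \ \eta_n\le\eta\le2\eta_n\Big\}.$$
No smoothness is required of $f$. The minimax MISE on the gap is
$$R_n=\inf_{\hat g}\sup_{g\in\mathcal G_n}\mathbb E\int_Q(\hat g-g)^2d\lambda .$$
Since $g=\eta/(2\pi)$ on $Q$, the task is to estimate $\eta$ in the presence of $f$.

### 2.1 Estimation by pattern-dependent filters

For a finite set $\Lambda\subset\mathbb Z$ put
$$\Omega_\Lambda=\Big(\frac{\sin\pi b(s-t)}{\pi(s-t)}\Big)_{s,t\in\Lambda},$$
with diagonal entries $b$. Let $\mu(\Lambda)$ be its smallest eigenvalue, with $\mu(\emptyset)=1$, and let $c(\Lambda)$ be a corresponding real unit eigenvector. With $\hat c(\lambda)=\sum_tc_te^{it\lambda}$, we have $\mu(\Lambda)=(2\pi)^{-1}\int_B|\hat c|^2$. This is the least leakage from the band among unit filters supported on $\Lambda$, the criterion used by Bronez and Chave.

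The estimator has three steps.

1. Split the sample into $\lfloor n/N\rfloor$ blocks of length $N=\lceil K\ln n\rceil$. Let $\Lambda_i\subset\{1,\dots,N\}$ be the uncensored positions in block $i$. Call the block *usable* if $\mu(\Lambda_i)\le\eta_n$. With $0/0=0$, put
$$T_i=I(\text{block $i$ usable})\Big(\sum_{t\in\Lambda_i}c_t(\Lambda_i)V_{(i-1)N+t}\Big)^2,\qquad \check\eta=\frac{\sum_iT_i}{\#\{\text{usable blocks}\}}.$$

2. Let $A$ be the constant in Assumption 2 below. Put $U_t=\Delta_te^{-AV_t^2}/G(V_t)$ and $J=\lceil\ln^2n\rceil$. With censored terms read as zero, compute
$$\hat u_0=n^{-1}\sum_{t=1}^nU_t,\qquad \hat u_j=(n-j)^{-1}\sum_{t=1}^{n-j}V_tV_{t+j}U_tU_{t+j},\quad 1\le j\le J .$$
Let $u_j(g)=\mathbb E_g\hat u_j$. Take a finite subset of $\mathcal G_n$ whose vectors $(u_j(g))_{j\le J}$ form an $n^{-1/2}$-net of all such vectors in the maximum norm. The pilot $\tilde g=\tilde f+\tilde\eta/(2\pi)$ minimizes $\max_j|\hat u_j-u_j(\tilde g)|$ over this subset.

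3. Let $m(f,\eta)=\mathbb E_{f,\eta}T_1$, and let $\bar T$ be the average of all the $T_i$. The estimator $\hat\eta$ minimizes $|m(\tilde f,\eta)-\bar T|$ over $\eta\in[\eta_n,2\eta_n]$.

Step 1 uses only $b$, $\beta$ and $K$. Steps 2 and 3 remove the bias caused by leakage and selection, and they use $G$ and $\mathcal G_n$.

## 3. Asymptotic Lower and Upper Bounds

**Assumption 1.** *The series $\{X_t\}$ is zero-mean, stationary and Gaussian. The pivot $g_0$ is even, continuous, positive on $(-\pi b,\pi b)$ and zero elsewhere.*

**Assumption 2.** *We have $0<G<1$ on $\mathbb R$, and $G'$ exists and is locally Lipschitz. For some $A>0$, almost everywhere,*
$$|G'|\le A,\qquad |G'|\le A(1+|x|)\,G(1-G),\qquad |G''|\le A(1+x^2)\,G(1-G).$$

Assumption 2 holds for every Normal and Laplace law, the two families simulated by Wu and Efromovich, and for constant $G$. No inverse moment of $G$ is needed.

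The exponent depends on the large deviations of the censoring pattern. Let $S_t$ be a Gaussian series with spectral density $g_0$, and let $p=\mathbb EG(S_0)$ be its uncensored fraction. For $u\ge0$ and $\theta>0$ define
$$\Psi(u)=\lim_{N\to\infty}\frac1N\ln\mathbb E\exp\Big(u\sum_{t=1}^NI(S_t\le C_t)\Big),\qquad F(\theta)=\frac2{\pi\theta}\int_0^1\Psi\Big(\theta\operatorname{arccosh}\frac1x\Big)dx .$$
Section 5.1 shows that $\Psi$ exists and that $F$ increases continuously and strictly from $p$ to $1$. If $p<b$, define $\theta^*$ by
$$F(\theta^*)=b .\tag{2}$$
If $p\ge b$, put $\theta^*=0$. Finally, let
$$a=\min(\theta^*/2,\,2).$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $\beta>0$ and every sequence $\rho_n\to0$, including $\rho_n\equiv0$,*
$$R_n=n^{o(1)}\,\eta_n^2\,\min\Big\{1,\ \frac1{n\eta_n^{a}}\Big\}.\tag{3}$$
*If $a\beta>1$, then $\liminf R_n/\eta_n^2>0$.*

*Uniformly over $\mathcal G_n$, the mean squared error of $\tilde\eta$ is at most $n^{-1+o(1)}$. For each $\theta>\theta^*$ and every sufficiently large fixed $K$, that of $\hat\eta$ is at most $n^{-1+o(1)}\eta_n^{2-\theta/2}$.*

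The lower bound holds with $f$ and $G$ known, so it applies to every larger model. Formula (3) says that censoring reduces the effective sample size from $n$ to $n\eta_n^a$. The relative error can tend to zero if $a\beta<1$ and cannot if $a\beta>1$. In this sense the floor is $n^{-1/a}$.

| Censoring | Condition | Exponent | Floor |
|---|---|---|---|
| Light | $b\le p$ | $a=0$ | below every power of $n$ |
| Medium | $p<b<F(4)$ | $0<a<2$ | $n^{-2/\theta^*}$ |
| Heavy | $b\ge F(4)$ | $a=2$ | $n^{-1/2}$ |

Table 1: The three regimes.

For comparison, take the weighted estimator of Wu and Efromovich with known $G$ and any deterministic cutoff of at least 1. Given $X$, write $\Delta_t/G(X_t)=1+\epsilon_t$, where the $\epsilon_t$ are independent and centered. The terms $X_tX_{t+1}\epsilon_t\epsilon_{t+1}$ are orthogonal to each other and to all other terms in the expansion of that estimator. Its MISE on $Q$ is therefore at least a constant times $1/n$. For $a\beta\le1$, the largest possible gain over the rate $1/n$ is $n^{(2-a)\beta+o(1)}$.

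Under light and medium censoring, Step 1 alone reaches the floor exponent.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\beta\theta^*<2$ and $0<\varepsilon<\beta/2$, and fix any $K\ge K_0(\beta,g_0,G)$. Then $\check\eta/\eta\to1$ in probability, uniformly over even $f$ with $|f-g_0|\le\rho_ng_0$ and over $n^{-\beta+\varepsilon}\le\eta\le n^{-\varepsilon}$.*

## 4. Examples

For randomly missing data, $G\equiv p$ and $\Psi(u)=\ln(1-p+pe^u)$. Integration by parts turns (2) into
$$\frac4\pi\int_0^1\frac{p}{p+(1-p)y^{\theta^*}}\,\frac{dy}{1+y^2}=b .$$
Table 2 gives exact solutions when half of the observations are lost.

| Bandwidth $b$ | $a$ | Floor |
|---|---|---|
| at most $1/2$ | $0$ | below every power of $n$ |
| $1/2+(\ln2)/\pi\approx0.721$ | $1/2$ | $n^{-2}$ |
| $1/2+1/\pi\approx0.818$ | $1$ | $n^{-1}$ |
| at least $1/2+\sqrt2\ln(1+\sqrt2)/\pi\approx0.897$ | $2$ | $n^{-1/2}$ |

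Table 2: Randomly missing data with $p=1/2$.

For any pivot, all three regimes occur as the location of a Normal or Laplace censoring law varies. Indeed, $p$ increases continuously from 0 to 1 with the location, and $F(4)$ is continuous in it by Lemma 1(b) below. At the location where $p=b$ we have $F(4)>b$, so slightly smaller locations give medium censoring. For every $x>0$,
$$I(S_t\le C_t)\le I(C_t>-x)+S_t^2/x^2 .$$
Hence $\Psi(u)\to0$ and $F(4)\to0$ as the location tends to $-\infty$, which gives heavy censoring.

## 5. Proofs

The letter $D$ denotes constants that may change from line to line. We write $x\lesssim y$ if $x\le n^{o(1)}y$, where the factor is deterministic and uniform over the densities considered. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$.

### 5.1 Large deviations of the pattern

In Sections 5.1 and 5.2, $X$ is a zero-mean Gaussian series with spectral density $g$, and $\Delta_t=I(X_t\le C_t+\kappa)$. Limits are taken as the window length tends to infinity and $\|g-g_0\|_\infty+|\kappa|\to0$, at any relative speed. For continuous $v\ge0$ on $[-1,1]$, put $H=\sum_{|t|<L}v(t/L)\Delta_t$.

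**Lemma 1.**

*(a) The limit $\Psi$ exists and is convex, and $\Psi(u)\le u$. The ratio $\Psi(u)/u$ tends to $p$ as $u\downarrow0$ and to $1$ as $u\to\infty$.*

*(b) $L^{-1}\ln\mathbb Ee^H\to\int_{-1}^1\Psi(v(x))\,dx$.*

*(c) If $y<\int_{-1}^1\Psi(v)$, there is a number $x$ such that eventually $\mathbb P(H\ge xL)\ge e^{(y-x)L}$.*

*Proof.* We approximate by finite moving averages, as in Donsker and Varadhan (1985). Build $X$ and a second series $X'$ from one Gaussian white noise. Their transfer functions are $\sqrt{2\pi g}$ and a real even trigonometric polynomial uniformly within $s/2$ of $\sqrt{2\pi g_0}$. Eventually the covariance matrices of $Z=X-X'$ have norm at most $s^2$.

Let $\Delta'_t=I(X'_t\le C_t)$. Given both series, the events $\{\Delta_t\ne\Delta'_t\}$ are independent, with probabilities at most $A(|Z_t|+|\kappa|)$. Also $|Z_t|\le s+Z_t^2/s$. For fixed $u>0$ and small $s$, the Gaussian determinant formula gives
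$$\mathbb E\exp\Big(u\sum_{|t|<L}|\Delta_t-\Delta_t'|\Big)\le\exp\{Ae^u(3s+|\kappa|)(2L+1)\}.$$

The sequence $\Delta'$ has a finite range of dependence. Cut $\mathbb Z$ into long blocks of fixed length, and set the indicators to zero on a final segment of each block as long as that range. The resulting sequence $\Delta^*$ has i.i.d. blocks. Given $\varepsilon\in(0,1)$ and $M$, choose $u$ large, then $s$ small, then the blocks long. Eventually,
$$\mathbb P\Big(\sum_{|t|<L}|\Delta_t-\Delta_t^*|>\varepsilon L\Big)\le e^{-ML}.\tag{4}$$
Take $M>2\|v\|_\infty+1$.

Define $H^*$ from $\Delta^*$. Let $\Psi^*$ be the cumulant generating function of one block sum, divided by the block length. By independence and the uniform continuity of $v$, for every real $r$,
$$L^{-1}\ln\mathbb Ee^{rH^*}\to h(r):=\int_{-1}^1\Psi^*(rv).$$
By (4), the upper and lower limits of $L^{-1}\ln\mathbb Ee^H$ lie within $\varepsilon\|v\|_\infty$ of $h(1)$. Applied to constant functions, this shows that $\Psi$ exists and that $|\Psi(u)-\Psi^*(u)|\le\varepsilon u$ for $u\le\|v\|_\infty$. Part (b) follows.

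The function $h$ is smooth, $h(1)\ge0$, and $0\le h'(1)\le2\|v\|_\infty$. Under the law tilted by $e^{H^*}$, the ratio $H^*/L$ tends to $h'(1)$ in probability. Therefore
$$\mathbb P\big(H^*\ge(h'(1)-\varepsilon)L\big)\ge\exp\{L(h(1)-h'(1)-\varepsilon-o(1))\}.$$
For small $\varepsilon$, this and (4) give (c) with $x=h'(1)-\varepsilon-\varepsilon\|v\|_\infty$.

Convexity and $\Psi(u)\le u$ are clear. Jensen's inequality gives $\Psi(u)\ge pu$. Applied to the probability that all values are uncensored, it gives $\Psi(u)\ge u+\mathbb E\ln G(S_0)$, and this expectation is finite by Assumption 2. Finally, Gaussian concentration for the Lipschitz function $\sum_tG(S_t)$ gives $\Psi(u)\le p(e^u-1)+D(e^u-1)^2$. This proves (a). ∎

Since $\int_0^1\operatorname{arccosh}(1/x)\,dx=\pi/2$, the function $F$ is continuous and nondecreasing, with limits $p$ and $1$. If $F(\theta_1)=F(\theta_2)$ with $\theta_1<\theta_2$, then $\Psi(u)/u$ is invariant under $u\mapsto u\theta_2/\theta_1$, which forces $p=1$. So $F$ is strictly increasing.

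### 5.2 Polynomials that vanish on the pattern

Suppose $p<b$. Fix $0<\theta<\theta^*$ and $b_1\in(F(\theta),b)$, and put
$$\varphi(v)=\Psi(\theta v)-\theta b_1v .$$
Angle brackets denote averages over the unit circle. The next proof uses a harmonic majorant, as is customary for sharp conjugate function inequalities (see Baernstein, 1978).

**Lemma 2.** *There is $v_0>0$ with the following property. Let $\Phi$ be analytic near the closed unit disc. Suppose that on the disc $\operatorname{Re}\Phi\ge0$ and $\operatorname{Im}\Phi$ stays in an interval of length $\pi$. If $\operatorname{Re}\Phi(0)\le v_0$, then $\langle\varphi(\operatorname{Re}\Phi)\rangle\le0$.*

*Proof.* Extend $\varphi$ to an odd function. Let $h$ be the Poisson integral in the strip $|\operatorname{Im}w|<\pi/2$ with values $\varphi(\operatorname{Re}w)$ on both sides. Then $h$ vanishes on the imaginary axis and grows at most linearly. In the right half-strip, $\varphi(\operatorname{Re}w)$ is subharmonic. The Phragmén–Lindelöf principle gives $\varphi(\operatorname{Re}w)\le h(w)$ there.

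For $0<s<\pi/2$, consider $h(u+i(2s-y))-h(u+iy)$ on $\{u>0,\ s<y<\pi/2\}$. This harmonic function vanishes for $u=0$ and for $y=s$. It is nonnegative for $y=\pi/2$ by the preceding inequality, so it is nonnegative throughout. Taking $s=y/2$ and using symmetry, we get $h(u+iy)\le h(u)$ for $u\ge0$.

On the real axis,
$$h(u)=\frac1\pi\int_0^\infty\varphi(v)\{\operatorname{sech}(v-u)-\operatorname{sech}(v+u)\}\,dv .$$
Thus $h(0)=0$, and the substitution $x=\operatorname{sech}v$ gives
$$h'(0)=\frac2\pi\int_0^1\varphi\Big(\operatorname{arccosh}\frac1x\Big)dx=\theta\{F(\theta)-b_1\}<0 .$$
Choose $v_0$ so that $h\le0$ on $[0,v_0]$. After an imaginary shift, $\Phi$ maps the disc into the closed half-strip. Hence
$$\langle\varphi(\operatorname{Re}\Phi)\rangle\le\langle h(\Phi)\rangle=h(\Phi(0))\le h(\operatorname{Re}\Phi(0))\le0 .\qquad∎$$

Let $N=2k+1$, $z_t=e^{2\pi it/N}$ and $d=\lceil b_1N\rceil$. Consider the polynomials $P$ of degree at most $d$ such that
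$$P(1)=1,\qquad P(z_t)=0\ \text{ whenever }0<|t|\le k\text{ and }\Delta_t=1 .$$
Let $M\ge0$ be the minimum of $\ln\max_{|z|=1}|P(z)|$ over them, with $M=\infty$ if there are none.

**Lemma 3.** *There is $c_1>0$ such that, uniformly in $x\ge0$,*
$$\mathbb P(M>x)\le e^{o(N)}\big(e^{-\theta x}+e^{-c_1N}\big).$$

*Proof.* We place the free zeros by duality with logarithmic potentials, an idea from multiplier theory (see Koosis, 1992). Let $\Lambda=\{0<|t|\le k:\Delta_t=1\}$. Since $b_1>p$, Lemma 1 and Chernoff's bound show that $|\Lambda|>d$ has exponentially small probability. Suppose now that $|\Lambda|\le d$.

Fix a small $\varepsilon>0$ and put $r=e^{-\varepsilon}$. For $\zeta,z$ on the unit circle let
$$\ell(\zeta,z)=\ln\Big|\frac{1-r\bar\zeta z}{1-rz}\Big| .$$
Let $\sigma$ be a positive measure on the circle with mass $d-|\Lambda|$. Its quantiles give $d-|\Lambda|$ points $y_i$ whose counting function differs from the distribution function of $\sigma$ by at most one. Integration by parts gives $|\sum_i\ell(\zeta,y_i)-\int\ell(\zeta,\cdot)\,d\sigma|\le D_\varepsilon$. Take
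$$P(\zeta)=\prod_{t\in\Lambda}\frac{1-\zeta\bar z_t}{1-\bar z_t}\ \prod_i\frac{1-r\zeta\bar y_i}{1-r\bar y_i}.$$

The function $e(z)=\ln|1-rz|+\varepsilon/2-\ln|1-z|$ is nonnegative on the circle, because $|1-rz|^2=(1-r)^2+r|1-z|^2$. The log-modulus of the factor indexed by $t$ is therefore at most $\ell(\zeta,z_t)+e(z_t)$. Moreover,
$$\sum_{0<|t|\le k}e(z_t)=\ln\frac{1-r^N}{N(1-r)}+\frac{(N-1)\varepsilon}2\le\frac{\varepsilon N}2 .$$
For a probability measure $\omega$ on the circle, put $\ell_\omega(z)=\int\ell(\zeta,z)\,\omega(d\zeta)$. We have shown that
$$M\le\frac{\varepsilon N}2+D_\varepsilon+\min_\sigma\max_\omega\Big\{\sum_{t\in\Lambda}\ell_\omega(z_t)+\int\ell_\omega\,d\sigma\Big\}.$$

The expression in braces is continuous and affine in each measure, and both measures range over compact convex sets. The minimax theorem lets us exchange the minimum and the maximum. Put $v_\omega=\ell_\omega-\min\ell_\omega\ge0$. Since $\langle\ell_\omega\rangle=0$, the value is
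$$\max_\omega\Big\{\sum_{t\in\Lambda}v_\omega(z_t)-d\langle v_\omega\rangle\Big\}.$$
For fixed $\varepsilon$ the family $\{v_\omega\}$ is bounded and equicontinuous. It contains a finite $\varepsilon/4$-net $\mathcal V$ that does not depend on $N$. For large $N$,
$$M\le2\varepsilon N+\max_{v\in\mathcal V}\Xi(v),\qquad \Xi(v)=\sum_{|t|\le k}\Delta_tv(z_t)-b_1N\langle v\rangle .\tag{5}$$

Each $v=v_\omega$ is the real part of
$$\Phi(z)=\langle v\rangle+\int\ln\frac{1-r\bar\zeta z}{1-rz}\,\omega(d\zeta).$$
The map $z\mapsto(1-\bar\zeta z)/(1-z)$ is either constant or sends the disc onto a half-plane whose boundary passes through 0. So $\operatorname{Im}\Phi$ has oscillation at most $\pi$. As $\Phi(0)=\langle v\rangle$, Parseval's identity also gives $\langle v^2\rangle\le\langle v\rangle^2+\pi^2$.

If $\langle v\rangle\le v_0$, Lemma 1(b) with $L=N/2$ and Lemma 2 give
$$\mathbb Ee^{\theta\Xi(v)}=e^{N\langle\varphi(v)\rangle+o(N)}\le e^{o(N)}.$$
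Hence $\mathbb P(\Xi(v)>x-2\varepsilon N)\le e^{-\theta x+2\theta\varepsilon N+o(N)}$.

If $\langle v\rangle>v_0$, fix $p'\in(p,b_1)$. By Lemma 1(a), $\Psi(u)\le p'u+Du^2$. Chernoff's bound with multiplier $s/\langle v\rangle$ gives
$$\frac1N\ln\mathbb P(\Xi(v)>-2\varepsilon N)\le\frac{2\varepsilon s}{v_0}-(b_1-p')s+Ds^2\Big(1+\frac{\pi^2}{v_0^2}\Big)+o(1).$$
For a small fixed $s$, the right side is eventually at most some $-c_1<0$ that is the same for all small $\varepsilon$. Sum over $\mathcal V$ in (5) and let $\varepsilon\downarrow0$. ∎

### 5.3 Proof of the lower bound in Theorem 1

Take $f=g_0$. By averaging $\hat g$ over $Q$ and truncating, it suffices to consider estimators of $\eta$ with values in $[\eta_n,2\eta_n]$. We use the van Trees inequality (Gill and Levit, 1995) with the cosine-squared prior on this interval. In a smooth model with Fisher information $\mathcal I(\eta)$, it bounds the maximal mean squared error below by
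$$\big(\sup_\eta\mathcal I(\eta)+4\pi^2\eta_n^{-2}\big)^{-1}.\tag{6}$$
Let $\Sigma$ be the covariance matrix of $(X_1,\dots,X_n)$. The complete data have information $\frac12\operatorname{tr}\Sigma^{-2}\le n\eta_n^{-2}$, which settles the case $a=0$. Now let $a>0$, fix $0<\theta<2a$, and choose $b_1$ as in Section 5.2.

*A more informative Gaussian experiment.* Let $Z_t$ be an independent standard Gaussian white noise. Put
$$\tau=\ln^{-2}n,\qquad \kappa=\ln^{-1}n,\qquad Y_t=X_t+\tau Z_t,\qquad \Lambda=\{1\le t\le n:Y_t\le C_t+\kappa\}.$$
Reveal $Y_t$ and $C_t$ for all $1\le t\le n$, and reveal $X_t$ for $t\in\Lambda$.

Except with negligible probability, $\max_{1\le t\le n}Z_t\le\ln n$. On that event, $t\notin\Lambda$ implies $X_t>C_t$, so the censored sample is a fixed function of the revealed data. It is therefore enough to bound the information in the revealed data. In this experiment $\Lambda$ is a function of $(Y,C)$, and $X$ is Gaussian given $(Y,C)$.

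*A diagonal bound for the covariance.* Let $N=2k+1\sim K_1\ln n$, with $K_1$ a large constant. Let $M_t$ be the variable of Lemma 3 for the pattern $I(Y_s\le C_s+\kappa)$, $s\in\mathbb Z$, in the window centered at $t$. If $M_t<\infty$, let $P_t$ be an extremal polynomial. Put
$$\alpha=\frac{\pi(b-b_1)}4,\qquad j=\Big\lfloor\frac{\alpha k}e\Big\rfloor,\qquad \chi(s)=\Big(\frac{\sin(\alpha s/j)}{\alpha s/j}\Big)^j .$$
For large $n$, $\sum_{|s|>k}|\chi(s)|\le Ne^{-j}$ and $\sum_s|\chi(s)|\le2N$. Define
$$y_t(s)=e^{-i\pi d(s-t)/N}P_t(z_{s-t})\,\chi(s-t),\qquad s\in\mathbb Z .$$
This sequence has its spectrum in $B'=\{|\lambda|\le\pi(b+b_1)/2\}$. It equals 1 at $s=t$, vanishes at all $s\in\Lambda$ with $0<|s-t|\le k$, and is bounded by $e^{M_t}|\chi(s-t)|$.

Let $\Pi$ be the orthogonal projection of $\ell^2(\mathbb Z)$ onto sequences with spectrum in $B'$. For real $c$ supported on $\Lambda$, we have $\sum_sc_sy_t(s)=\sum_s(\Pi c)_sy_t(s)$. Consequently,
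$$e^{-M_t}|c_t|\le\sum_s|\chi(s-t)|\,|(\Pi c)_s|+\sum_{|s-t|>k}|\chi(s-t)|\,|c_s| .$$
This is trivially true also when $M_t=\infty$. Young's convolution inequality gives
$$\sum_te^{-2M_t}c_t^2\le DN^2\big(\|\Pi c\|^2+e^{-2j}\|c\|^2\big).$$

Choose $K_1$ so that $e^{-2j}\le\eta_n$ and $e^{-c_1N}\le\eta_n^2$. Since $g_0$ is bounded below on $B'$, we have $c^\top\Sigma c\ge\|\Pi c\|^2/D+\eta_n\|c\|^2$. Writing $\Sigma_\Lambda$ for the principal submatrix, we obtain
$$(\Sigma_\Lambda)^{-1}\le DN^2\operatorname{diag}(w_t)_{t\in\Lambda},\qquad w_t=\min(e^{2M_t},\eta_n^{-1}).\tag{7}$$
As $\theta<4$ and $N=O(\ln n)$, Lemma 3 gives
$$\mathbb Ew_t^2=1+\int_0^{\frac12\ln(1/\eta_n)}4e^{4x}\,\mathbb P(M_t>x)\,dx\lesssim\eta_n^{\theta/2-2}.\tag{8}$$

*The information.* Put $W=(\Sigma+\tau^2I)^{-1}$. Given $(Y,C)$, the vector $X$ has mean $\bar X=Y-\tau^2WY$ and covariance
$$\Gamma=\tau^2I-\tau^4W=\tau^2\Sigma W\ge\tau^2\Sigma/D .$$
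Primes denote derivatives in $\eta$. We have $\Gamma'=\tau^4W^2$, so $\|\Gamma'\|\le1$. The vector $\bar X'=\tau^2W^2Y$ is centered Gaussian with covariance $\tau^4W^3\le\tau^{-2}I$. The chain rule for Fisher information gives
$$\mathcal I(\eta)=\tfrac12\operatorname{tr}W^2+\mathbb E\Big[(\bar X'_\Lambda)^\top(\Gamma_\Lambda)^{-1}\bar X'_\Lambda+\tfrac12\operatorname{tr}\big\{((\Gamma_\Lambda)^{-1}\Gamma'_\Lambda)^2\big\}\Big].$$

The first term is at most $n\tau^{-4}$. By (7), the quadratic form is $\lesssim\sum_tw_t(\bar X'_t)^2\le\sum_t\{w_t^2+(\bar X_t')^4\}$. The last trace is at most $\operatorname{tr}(\Gamma_\Lambda)^{-2}$, which is $\lesssim\sum_tw_t^2$ by (7) and monotonicity of eigenvalues. Thus (8) yields
$$\mathcal I(\eta)\lesssim n\eta_n^{\theta/2-2}.$$

Insert this in (6) and let $\theta\uparrow2a$ to get the lower bound in (3). If $a\beta>1$, choose $\theta$ with $\beta\theta>2$. Then $\eta_n^2\sup\mathcal I\to0$, and $\liminf R_n/\eta_n^2>0$. ∎

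### 5.4 Usable blocks

We return to $N=\lceil K\ln n\rceil$. In this section $g=f+\eta/(2\pi)$, with $|f-g_0|\le\rho_ng_0$ and $0\le\eta\le n^{-\varepsilon_0}$ for a fixed $\varepsilon_0>0$. Let $q=q(f,\eta)$ be the probability that a block is usable. From now on, $\Sigma=\Sigma(f,\eta)$ is the covariance matrix of one block.

**Lemma 4.** *If $\theta>\theta^*$ and $K$ is sufficiently large, then $q\gtrsim\eta_n^{\theta/2}$.*

*Proof.* We first show that for every $L\ge1$ and every set of integers $\Lambda\subset(-L,L)$,
$$\tfrac12\ln\frac1{\mu(\Lambda)}\ge\sum_{t\in\Lambda\setminus\{0\}}\operatorname{arccosh}\frac L{|t|}-\pi bL-\ln(6L).\tag{9}$$
Write $\mu=\mu(\Lambda)\le1$. Let $y_t=1/t$ for $t\ne0$ and $y_0=0$, and put
$$h(z)=\sum_{t\in\Lambda}(\Omega_\Lambda^{-1}y)_t\frac{\sin\pi b(z-t)}{\pi(z-t)} .$$
Then $h=y$ on $\Lambda$, and $\int_{\mathbb R}h^2=y^\top\Omega_\Lambda^{-1}y\le4/\mu$. Since $h$ has spectrum in $B$, the Cauchy–Schwarz inequality gives $|h(z)|\le2\mu^{-1/2}e^{\pi b|\operatorname{Im}z|}$.

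For $|w|<1$ put $z=2Lw/(1+w^2)$. Then
$$|\operatorname{Im}z|\le\frac{2L|w|(1-|w|^2)}{|1+w^2|^2}\le\frac{L(1-|w|^4)}{|1+w^2|^2}=L\operatorname{Re}\frac{1-w^2}{1+w^2}.$$
So the analytic function
$$(1+w^2)\,(1-zh(z))\exp\Big(-\pi bL\,\frac{1-w^2}{1+w^2}\Big)$$
is bounded in the disc by $6L\mu^{-1/2}$. It equals $e^{-\pi bL}$ at 0. For each $t\in\Lambda\setminus\{0\}$ it has a zero $w_t$ with $\ln(1/|w_t|)=\operatorname{arccosh}(L/|t|)$. Jensen's formula gives (9).

Since $F(\theta)>b$, a sufficiently high truncation $v(x)=\min\{D,\operatorname{arccosh}(1/|x|)\}$ satisfies $\int_{-1}^1\Psi(\theta v)>\theta\pi b$. Apply Lemma 1(c) to $\theta v$, with $y$ strictly between these two numbers. The resulting $x$ is at least $y$, because probabilities are at most one. So $s=x/\theta-\pi b$ is positive.

With probability at least $e^{-\theta sL}$, the right side of (9) for the uncensored set is at least $sL-O(\ln L)$. Choose $L\sim(2s)^{-1}\ln(1/\eta_n)$ so that this forces $\mu\le\eta_n$. Enlarging a set cannot increase $\mu$, and $\mu$ is invariant under shifts. Hence any $K$ for which eventually $N\ge2L+1$ will do. ∎

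Band-limited series are not mixing. Part (b) of the next lemma replaces a mixing inequality. The Gaussian variance bound in its proof is the second-order form of an inequality of Chen et al. (2015).

**Lemma 5.**

*(a) For each $\varepsilon>0$ there are $b'\in(b,1)$ and $D$ such that, for all $N$ and $c\in\mathbb R^N$,*
$$\max_{|\lambda|\le\pi b'}|\hat c(\lambda)|^2\le De^{\varepsilon N}\int|\hat c|^2g_0 .$$

*(b) If each $H_i$ is a square integrable function of the data in block $i$, then $\operatorname{Var}(\sum_iH_i)\lesssim\sum_i\operatorname{Var}H_i$.*

*Proof.* (a) The function $|\hat c|^2$ is a nonnegative polynomial of degree less than $N$ in $\cos\lambda$. Fix $b''<b$. By Nikolskii's inequality, its maximum on $[\cos\pi b'',1]$ is at most $DN^2$ times its integral over that interval, hence at most $DN^2\int|\hat c|^2g_0$. Chebyshev's growth bound extends this to $[\cos\pi b',1]$ at a cost $e^{\varepsilon N/2}$, provided $b''$ and $b'$ are close enough to $b$.

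(b) For $c\in\mathbb R^N$ we have $\sup g|\hat c|^2\lesssim\int g|\hat c|^2$. On $B$ this follows from (a). On $Q$ it follows from $|\hat c|^2\le N\|c\|^2$.

Let $\xi_i$ be block $i$ of $X$ multiplied by $\Sigma^{-1/2}$. As $i$ varies, each coordinate of $\xi_i$ is a subsample of a stationary series with spectral density $g|\hat c|^2$ of integral one. Its covariance matrix therefore has norm $\lesssim1$. There are $N$ coordinates, so the joint covariance matrix $R=(R_{il})$ of all the $\xi_i$ also has norm $\lesssim1$. Its diagonal blocks are identity matrices.

Expand $\mathbb E[H_i\mid X]$ in Hermite polynomials of $\xi_i$. The covariances of the components of degree $k\ge1$ are given by the block matrix $(R_{il}^{\otimes k})$. The difference $\|R\|I-(R_{il}^{\otimes k})$ is a principal submatrix of $(\|R\|I-R)\otimes R^{\otimes(k-1)}$, so it is positive semidefinite. Thus
$$\operatorname{Var}\sum_i\mathbb E[H_i\mid X]\le\|R\|\sum_i\operatorname{Var}\mathbb E[H_i\mid X].$$
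The $H_i$ are independent given $X$. Adding the conditional variances proves (b). ∎

**Lemma 6.** *With $K$ as in Lemma 4,*
$$m\lesssim(\eta+\eta_n)q,\qquad \mathbb ET_1^2\lesssim(\eta+\eta_n)^2q,\qquad |\partial_\eta q|\lesssim q,\qquad \partial_\eta m=(1+o(1))q .$$
*In particular, $q(f,\cdot)$ is constant up to a factor $1+o(1)$ on $[0,n^{-\varepsilon_0}]$.*

*Proof.* Let $X$ denote the first block, and let $\xi=\Sigma^{-1/2}X$. For the filter $c$ of a usable pattern, $c^\top\Sigma c\le D(\eta+\eta_n)$. Hence
$$(c^\top X)^2\le D(\eta+\eta_n)\|\xi\|^2,\qquad \|X\|\le D\|\xi\| .\tag{10}$$
The event $\|\xi\|>\ln n$ has negligible probability, while $q$ is at least a power of $n$. So for every fixed $j$,
$$\mathbb E\big[I(\text{usable})(1+\|\xi\|)^j\big]\lesssim q .\tag{11}$$
This gives the first two claims.

Given $X=x$, the pattern $\Lambda$ has probability
$$p_\Lambda(x)=\prod_{t\in\Lambda}G(x_t)\prod_{t\notin\Lambda}(1-G(x_t)).$$
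Write $\nabla^2$ for the Laplacian. Assumption 2 gives $\|\nabla p_\Lambda\|+|\nabla^2p_\Lambda|\le D(N+\|x\|^2)p_\Lambda$. By the heat equation, with sums over usable patterns and $c=c(\Lambda)$,
$$\partial_\eta q=\tfrac12\sum_\Lambda\mathbb E\,\nabla^2p_\Lambda(X),$$
$$\partial_\eta m=\sum_\Lambda\mathbb E\Big[p_\Lambda(X)+2(c^\top X)\,c^\top\nabla p_\Lambda(X)+\tfrac12(c^\top X)^2\,\nabla^2p_\Lambda(X)\Big].$$
By (10) and (11), $|\partial_\eta q|\lesssim q$ and $|\partial_\eta m-q|\lesssim(\eta+\eta_n)^{1/2}q$. ∎

### 5.5 Proof of Theorem 2

Choose $\theta>\theta^*$ with $\beta\theta<2$. By Lemma 4, $nq$ grows at least like a positive power of $n$. By Lemma 6,
$$m(f,\eta)=m(f,0)+(1+o(1))\eta q=(1+o(1))\eta q,$$
because $m(f,0)\lesssim\eta_nq$ and $\eta\ge n^\varepsilon\eta_n$. So the ratio of the means of the numerator and denominator of $\check\eta$ is $(1+o(1))\eta$. By Lemmas 5(b) and 6, for each of them the variance divided by the squared mean is $\lesssim1/(nq)$. Chebyshev's inequality completes the proof. ∎

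### 5.6 Proof of the upper bounds in Theorem 1

*The pilot.* By Assumption 2, $(1+|x|)e^{-Ax^2}/G(x)$ is bounded. Given $X$, each summand of $\hat u_j$ is bounded and is correlated with at most two others. The conditional variance is therefore $O(1/n)$. The conditional mean has gradient of norm $O(n^{-1/2})$ in $X$, and $g$ is bounded. The Gaussian Poincaré inequality then gives $\operatorname{Var}\hat u_j\le D/n$.

Gaussian integration gives
$$u_0=(1+2A\gamma_0)^{-1/2},\qquad u_j=\gamma_j\{(1+2A\gamma_0)^2-4A^2\gamma_j^2\}^{-3/2}.$$
On the convex set $|\gamma_j|\le\gamma_0\le D$ these functions are smooth, and $|\partial u_0/\partial\gamma_0|$ and $\partial u_j/\partial\gamma_j$ are bounded below. The inverse map is therefore Lipschitz. Consequently,
$$\delta:=n^{-1/2}+\max_{0\le j\le J}|\gamma_j(\tilde g)-\gamma_j(g)|\quad\text{satisfies}\quad\mathbb E\delta^2\lesssim n^{-1}.$$

Take $\varepsilon$ and $b'$ from Lemma 5(a). Let $\psi$ be the convolution of the indicator of $\{|\lambda|\le\pi(b+b')/2\}$ with the normalized kernel $\cos^{2\lfloor J/2\rfloor}(\lambda/2)$. This is a trigonometric polynomial of degree at most $J/2$, with $0\le\psi\le1$. Since $J\asymp\ln^2n$, the function $1-\psi$ is negligible on $B$, and $\psi$ is negligible for $|\lambda|>\pi b'$.

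The integral $\int(1-\psi)(\tilde g-g)$ is $O(J\delta)$. Up to a negligible term it equals $(\tilde\eta-\eta)(2\pi)^{-1}\int(1-\psi)$. Therefore
$$|\tilde\eta-\eta|\lesssim\delta,\qquad \mathbb E(\tilde\eta-\eta)^2\lesssim n^{-1}.\tag{12}$$

*Relative accuracy of the block covariance.* By (12), the Fourier coefficients of $\tilde f-f$ up to order $J$ are $\lesssim\delta$. For $c\in\mathbb R^N$, the polynomial $\psi|\hat c|^2$ has degree at most $J$ when $n$ is large. Hence, using Lemma 5(a),
$$\Big|\int|\hat c|^2(\tilde f-f)\Big|\lesssim\delta\big(\max\psi|\hat c|^2+\eta_n\|c\|^2\big)\lesssim\delta e^{\varepsilon N}\Big(\int|\hat c|^2g_0+\eta_n\|c\|^2\Big).$$
Since $\varepsilon$ is arbitrary, there is $\delta'=n^{o(1)}\delta$ such that, for all $\eta'\in[\eta_n,2\eta_n]$,
$$(1-\delta')\Sigma(f,\eta')\le\Sigma(\tilde f,\eta')\le(1+\delta')\Sigma(f,\eta').$$

Suppose $\delta'\le\ln^{-2}n$, and regard $\tilde f$ as fixed. The ratio of the two Gaussian block densities is $\exp\{O(\delta'(N+\|\xi\|^2))\}$. For $\|\xi\|\le\ln n$ it is $1+O(\delta'\ln^2n)$. The remaining region contributes negligibly to $\mathbb ET_1$ under both laws. By Lemma 6, with $q=q(f,\eta)$,
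$$\sup_{\eta'}|m(\tilde f,\eta')-m(f,\eta')|\lesssim\delta\,\eta_nq .\tag{13}$$

*Conclusion.* Lemma 6 and the definition of $\hat\eta$ give, for large $n$,
$$\tfrac q2|\hat\eta-\eta|\le|m(f,\hat\eta)-m(f,\eta)|\le2|\bar T-m(f,\eta)|+2\sup_{\eta'}|m(\tilde f,\eta')-m(f,\eta')| .$$
By Lemmas 5(b) and 6, $\operatorname{Var}\bar T\lesssim\eta_n^2q/n$. The event $\delta'>\ln^{-2}n$ has probability $\lesssim1/n$, and the squared error never exceeds $\eta_n^2$. With (13) and Lemma 4, this yields
$$\mathbb E(\hat\eta-\eta)^2\lesssim\frac{\eta_n^2}{nq}+\frac{\eta_n^2}n\lesssim\frac{\eta_n^{2-\theta/2}}n\qquad\text{for every }\theta>\theta^* .$$
Let $\theta\downarrow\theta^*$. Together with (12) and the trivial bound $\eta_n^2$, this proves the upper bound in (3). ∎
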